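# ADAPTIVE UZAWA SCHEMES WITHOUT COARSENING — OPTIMAL RATES AND THE ROLE OF THE LBB CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Uzawa iterations converge without the Ladyzhenskaya–Babuška–Brezzi (LBB) condition, but optimal rates have been established only after adding a coarsening step or a separate pressure mesh. We analyse the plain iteration of Bänsch, Morin and Nochetto for the Stokes problem, with the standard adaptive Poisson solver as inner loop and with exact linear solves. For uniformly LBB stable Taylor–Hood elements it attains every algebraic rate permitted by the solution and the data. This holds for every bulk parameter in $(0,1)$, provided the tolerances decay more slowly than the discrete Uzawa iteration contracts. The stability hypothesis cannot be dropped. With discontinuous pressures, whatever the parameters and the marking, we exhibit an algebraic loss of rate under bisection in three dimensions and a logarithmic loss for linear velocities on quadtree meshes. Finally, we show that every pair of trial spaces contains an LBB stable pair with the same velocities, determined by the discrete Schur complement. If the continuous problem obeys a shift theorem, this pair can be chosen to retain the full approximation order. Optimal order is then reached by combining logarithmically many Uzawa iterates, without any adaptivity.

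**Key Words:** Saddle point problems, Stokes problem, Uzawa iteration, adaptive finite elements, optimal convergence rates, LBB condition, locking.

## 1. Introduction.

We take up two questions arising from the work of Dahlke, Dahmen and Urban [9]. They perform an infinite dimensional Uzawa iteration approximately in wavelet coordinates and interrupt it regularly by a coarsening step. Within the compressibility range of the operators, this realizes the rate of best $N$-term approximation. No LBB condition is needed, which they attribute to a stabilizing effect of adaptivity.

The first question concerns the two simpler methods discussed in [9], the wavelet scheme of [10] and the finite element scheme of Bänsch, Morin and Nochetto [4]. Both converge without the LBB condition, but neither came with a complexity bound. The scheme of [4] uses a single mesh and alternates an adaptive Poisson solve with one pressure update. Experiments suggested optimal rates, yet proofs were found only for other algorithms. Kondratyuk [20] added coarsening. Kondratyuk and Stevenson [21], and later Di Fratta, Führer, Gantner and Praetorius [13], introduced a separate pressure partition controlled by a third loop. Feischl [16] proved optimal rates for Taylor–Hood elements when the bulk parameter is small and the discrete saddle point problem is solved on every mesh. To our knowledge the complexity of the iteration in [4] has remained open; see the account in [13, Section 1.2].

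The second question is whether it is really adaptivity that makes the LBB condition dispensable.

We prove the following.

**(i)** For uniformly LBB stable Taylor–Hood elements, the iteration of [4] attains every rate $s>0$ at which the solution and the data can be approximated (Theorem 4.3). Any step size in $(0,2)$ and any bulk parameter in $(0,1)$ are allowed. The tolerances must be reduced by a factor larger than the discrete contraction number. Our inner solver is the now standard one of [7], which omits the interior nodes and the extra marking for oscillation used in [4]. Linear systems are solved exactly.

**(ii)** For the discontinuous pressures admitted in [4], optimality fails in general, for all parameters and all inner solvers. On a prism refined by bisection, the rate is at most $1$ whenever the pressure is continuous and does not vanish identically on a certain edge. Smooth solutions allow the rate $k/3$ for velocities of degree $k$ (Theorem 5.1). For linear velocities on quadtree meshes of the square, a logarithm is lost for every $L_2$ force that produces a nonzero flow (Theorem 5.2).

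**(iii)** From an arbitrary pair of trial spaces one can delete the pressures belonging to small eigenvalues of the discrete Schur complement. The remaining pair is stable and obeys a Céa type estimate in terms of the *original* spaces (Theorem 6.1). Under a shift theorem, and for a sufficiently small fixed threshold, no order of approximation is lost (Corollary 6.4). This covers the Stokes problem on smooth domains and, with graded meshes, on polygons.

In this sense adaptivity is neither sufficient nor necessary for optimal rates without the LBB condition. We do not decide whether the iteration of [4] is optimal for unstable pairs under bisection in two dimensions, or for continuous pairs of equal order.

The proof of (i) ends with Stevenson's comparison of the marked set with an optimal mesh [25]. The usual route to this comparison requires an iteration error that is small relative to the estimator, which a single pressure update does not provide. We show instead that the iteration error is almost a piecewise polynomial on a mesh of optimal size. This plays the part that matrix compression and coarsening play in [9].

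The obstructions in (ii) are related to singular vertices [24] and to locking on three-direction meshes [2]. As for (iii), spurious pressures have long been filtered for particular elements and meshes, see e.g. [17]. For general spaces, Falk and King [15] came arbitrarily close to the optimal order by penalization and extrapolation, and Bacuta and Monk [3] studied multilevel Uzawa methods without the LBB condition. Our argument applies the mechanism of the Davis–Kahan theorem [12] to a single vector and uses spectral filters as in regularization theory [14].

Section 2 fixes the setting. The adaptive scheme is described in Section 3 and its complexity is analysed in Section 4. Section 5 contains the lower bounds, and Section 6 treats arbitrary trial spaces.

## 2. Saddle Point Problems.

**2.1. The Setting.** Let $X,M$ be real Hilbert spaces and let $B:X\to M$ be a bounded linear operator whose adjoint satisfies, for some $\beta>0$,

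$$\beta\|q\|_M\le\|B^*q\|_X\le\|q\|_M,\qquad q\in M. \tag{2.1.1}$$

For $F\in X$ and $g\in M$ we seek $(u,p)\in X\times M$ with

$$u+B^*p=F,\qquad Bu=g. \tag{2.1.2}$$

Any well-posed saddle point problem with a symmetric elliptic leading form can be written in this way, by taking that form as the inner product of $X$ and rescaling. The *Schur complement* $S:=BB^*$ has its spectrum in $[\beta^2,1]$.

**2.2. The Discrete Schur Complement.** Let $X_h\subset X$ and $M_h\subset M$ be closed subspaces with orthogonal projectors $R_h$ and $\Pi_h$. We regard

$$S_h:=\Pi_hBR_hB^*\Pi_h \tag{2.2.1}$$

as a selfadjoint operator on all of $M$. The *LBB constant* $\beta_h$ is the infimum of $\|R_hB^*q\|_X/\|q\|_M$ over $0\ne q\in M_h$. The restriction of $S_h$ to $M_h$ has its spectrum in $[\beta_h^2,1]$.

**2.3. The Stokes Problem.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain and $f\in L_2(\Omega)^d$. The problem

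$$-\Delta u+\nabla p=f,\qquad \operatorname{div}u=0,\qquad u|_{\partial\Omega}=0 \tag{2.3.1}$$

has the form (2.1.2). Here $X=H_0^1(\Omega)^d$ carries the norm $\|\nabla v\|$, the space $M$ consists of the $L_2$ functions with mean zero, and $B=-\operatorname{div}$. Norms and inner products without subscript refer to $L_2(\Omega)$, and $\|\cdot\|_D$ is the norm of $L_2(D)$. We write $\Sigma:=\nabla u-pI$, where $I$ is the unit matrix, so that $-\operatorname{div}\Sigma=f$.

## 3. An Adaptive Uzawa Strategy Without Coarsening.

**3.1. Meshes and Error Estimator.** Let $\Omega$ be a Lipschitz polytope with a conforming simplicial mesh $\mathcal T_0$, labelled as in [26]. Let $\mathbb T$ be the uniformly shape regular family of its conforming refinements by newest vertex bisection. We write $\mathcal T\le\mathcal T'$ if $\mathcal T'$ refines $\mathcal T$.

The coarsest common refinement $\mathcal T\vee\mathcal T'$ belongs to $\mathbb T$ [7]. So does the finest common coarsening $\mathcal T\wedge\mathcal T'$. Indeed, each of its simplices belongs to $\mathcal T$ or to $\mathcal T'$, and each of its vertices belongs to both, which excludes hanging nodes.

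The routine **REFINE** $[\mathcal T,\mathcal M]$ returns the coarsest conforming refinement in which all simplices of $\mathcal M\subset\mathcal T$ are bisected. One call increases the number of simplices by at most a fixed factor. Moreover, a mesh $\mathcal T$ obtained from $\mathcal T_0$ by successive calls with marked sets $\mathcal M_\nu$ satisfies

$$\#\mathcal T\le\#\mathcal T_0+C\sum_\nu\#\mathcal M_\nu, \tag{3.1.1}$$

see [5, 26] and [13, Section 2.2].

Fix $k\ge1$. Let $X(\mathcal T)\subset X$ consist of the continuous piecewise polynomial fields of degree $\le k$. Let $\mathbb P(\mathcal T)$ denote the scalar or matrix valued piecewise polynomials of degree $\le k-1$, with no continuity imposed. We consider two of the pressure spaces in [4]:

- *discontinuous pressures:* $M(\mathcal T)=M\cap\mathbb P(\mathcal T)$;
- *Taylor–Hood elements:* $M(\mathcal T)=M\cap\mathbb P(\mathcal T)\cap C(\overline\Omega)$, where $k\ge2$.

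Let $\Pi_{\mathcal T}$ be the $L_2$ projector onto $M(\mathcal T)+\mathbb R$, which preserves mean values. Let $G_{\mathcal T}$ be the $L_2$ projector onto the space $\nabla X(\mathcal T)$ of matrix fields.

For $P\in M$ define $U=U(\mathcal T,P)\in X(\mathcal T)$ by

$$(\nabla U,\nabla v)=(f,v)+(P,\operatorname{div}v),\qquad v\in X(\mathcal T),$$

and put $\sigma(\mathcal T,P):=\nabla U-PI$. Then

$$\nabla U=G_{\mathcal T}\big(\nabla u+(P-p)I\big),\qquad \sigma(\mathcal T,P)-\Sigma=(G_{\mathcal T}-\mathrm{id})\big(\nabla u+(P-p)I\big). \tag{3.1.2}$$

For $\sigma\in\mathbb P(\mathcal T)$ and $\mathcal S\subset\mathcal T$ set, with $h_K:=|K|^{1/d}$,

$$\eta_{\mathcal T}(\sigma,\mathcal S)^2:=\sum_{K\in\mathcal S}\Big(h_K^2\|f+\operatorname{div}\sigma\|_K^2+h_K\|[\sigma\mathbf n]\|_{\partial K\cap\Omega}^2\Big),\qquad \eta_{\mathcal T}(\sigma):=\eta_{\mathcal T}(\sigma,\mathcal T),$$

where $[\sigma\mathbf n]$ is the jump of the normal component. Let $\operatorname{osc}_{\mathcal T}^2:=\sum_Kh_K^2\|f-f_K\|_K^2$, where $f_K$ is the $L_2(K)$ projection of $f$ onto polynomials of degree $\le k-1$.

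We use the following standard properties [7, 28]. They hold for $\mathcal T\le\mathcal T'$ and $\sigma,\sigma'\in\mathbb P(\mathcal T)$, with constants independent of $f$.

**(E1)** $|\eta_{\mathcal T}(\sigma,\mathcal S)-\eta_{\mathcal T}(\sigma',\mathcal S)|\le C\|\sigma-\sigma'\|$.

**(E2)** The indicator of $\sigma$ on $K\in\mathcal T\cap\mathcal T'$ is the same for both meshes. If $K\in\mathcal T\setminus\mathcal T'$, then with $\lambda:=2^{-1/(2d)}$,
$$\eta_{\mathcal T'}(\sigma,\{K'\in\mathcal T':K'\subset K\})\le\lambda\,\eta_{\mathcal T}(\sigma,\{K\}).$$

**(E3)** If $(\sigma,\nabla v)=(f,v)$ for all $v\in X(\mathcal T)$, then
$$|(f,v)-(\sigma,\nabla v)|\le C\eta_{\mathcal T}(\sigma,\mathcal T\setminus\mathcal T')\|\nabla v\|,\qquad v\in X(\mathcal T').$$
With $\eta_{\mathcal T}(\sigma)$ on the right, this holds for all $v\in X$.

**(E4)** $\eta_{\mathcal T}(\sigma)\le C(\|\sigma-\Sigma\|+\operatorname{osc}_{\mathcal T})$.

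In the Taylor–Hood case, nodal averaging [18] also gives

$$\|w-\Pi_{\mathcal T}w\|^2\le C\sum_{K\in\mathcal T}h_K\|[w]\|_{\partial K\cap\Omega}^2,\qquad w\in\mathbb P(\mathcal T). \tag{3.1.3}$$

**3.2. The Adaptive Scheme.** Fix a step size $\omega\in(0,2)$, a bulk parameter $\theta\in(0,1)$ and a reduction factor $\gamma\in(0,1)$.

**ELLIPTIC** $[\mathcal T,P,\varepsilon]\to(\mathcal T,U)$

(i) Compute $U=U(\mathcal T,P)$ and $\sigma=\sigma(\mathcal T,P)$. Stop if $\eta_{\mathcal T}(\sigma)\le\varepsilon$.

(ii) Choose $\mathcal M\subset\mathcal T$ of minimal cardinality with $\eta_{\mathcal T}(\sigma,\mathcal M)\ge\theta\,\eta_{\mathcal T}(\sigma)$.

(iii) Replace $\mathcal T$ by **REFINE** $[\mathcal T,\mathcal M]$ and return to (i).

**UZAWA** $[f]\to(\mathcal T_j,U_j,P_j)_{j\ge1}$

Set $P_0=0$ and choose a positive $\varepsilon_0\ge\|f\|$. For $j=1,2,\dots$ put $\varepsilon_j:=\gamma^j\varepsilon_0$ and compute

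(i) **ELLIPTIC** $[\mathcal T_{j-1},P_{j-1},\varepsilon_j]\to(\mathcal T_j,U_j)$;

(ii) $P_j:=P_{j-1}-\omega\,\Pi_{\mathcal T_j}\operatorname{div}U_j$.

In Sections 3 and 4, constants may depend on $\mathcal T_0,k,\omega,\theta,\gamma$, but not on $f$, $\varepsilon_0$ or $j$.

**3.3. Convergence.** The next result is essentially contained in [4]. We prove it for the present inner solver.

PROPOSITION 3.1. *Let $\gamma>\rho:=\max\{|1-\omega\beta^2|,|1-\omega|\}$. For either pressure space,*

$$\|\nabla(u-U_j)\|+\|p-P_j\|\le C\varepsilon_j,\qquad j\ge1, \tag{3.3.1}$$

*and the number of passes in a call of* **ELLIPTIC** *is uniformly bounded.*

**Proof:** Let $\eta_\nu,\sigma_\nu$, $\nu\ge0$, be the successive estimators and stresses in one call. By (E1), (E2) and the marking,

$$\eta_{\nu+1}\le\big(1-(1-\lambda^2)\theta^2\big)^{1/2}\eta_\nu+C\|\sigma_{\nu+1}-\sigma_\nu\|.$$

Galerkin orthogonality and (E3) give $\sum_\nu\|\sigma_{\nu+1}-\sigma_\nu\|^2\le C\eta_0^2$. Hence $\sum_\nu\eta_\nu^2\le C\eta_0^2$, and the call ends after at most $C\eta_0^2/\varepsilon^2$ refinements.

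Let $v_j\in X$ solve $-\Delta v_j=f-\nabla P_{j-1}$. Then $\operatorname{div}v_j=S(P_{j-1}-p)$, and $\|\nabla(v_j-U_j)\|\le C\varepsilon_j$ by (E3). Furthermore,

$$\|(\mathrm{id}-\Pi_{\mathcal T_j})\operatorname{div}U_j\|\le C\varepsilon_j.$$

For discontinuous pressures the left side is zero. For continuous pressures use (3.1.3) and $|[\operatorname{div}U_j]|\le|[\nabla U_j\,\mathbf n]|=|[\sigma\mathbf n]|$. Now

$$P_j-p=(\mathrm{id}-\omega S)(P_{j-1}-p)+\omega(\operatorname{div}v_j-\Pi_{\mathcal T_j}\operatorname{div}U_j)$$

yields $\|P_j-p\|\le\rho\|P_{j-1}-p\|+C\varepsilon_j$. Since $\gamma>\rho$, $\|p\|\le C\varepsilon_0$ and $\|\nabla(u-v_j)\|\le\|p-P_{j-1}\|$, we obtain (3.3.1).

Finally, (E1) gives $\eta_0\le C\|f\|$ in the first call. In call $j\ge2$ it gives $\eta_0\le\varepsilon_{j-1}+C\|P_{j-1}-P_{j-2}\|$. In both cases $\eta_0\le C\varepsilon_j$, which bounds the number of passes. ∎

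## 4. Complexity Analysis.

Throughout this section we use Taylor–Hood elements.

**4.1. Best Approximation.** Our benchmark is the usual one,

$$N(\varepsilon):=\min\big\{\#\mathcal T:\ \mathcal T\in\mathbb T,\ \operatorname{dist}_X(u,X(\mathcal T))+\operatorname{dist}_M(p,M(\mathcal T))+\operatorname{osc}_{\mathcal T}\le\varepsilon\big\}.$$

Given a reference mesh $\mathcal T^*\in\mathbb T$, put $\mathcal T^*_0:=\mathcal T^*$ and $\mathcal T^*_{\ell+1}:=$ **REFINE** $[\mathcal T^*_\ell,\mathcal T^*_\ell]$. Then $\#\mathcal T^*_\ell\le C^\ell\,\#\mathcal T^*$. The seminorms

$$|w|_\ell:=\operatorname{dist}_{L_2}\big(w,\mathbb P(\mathcal T^*_\ell)\big) \tag{4.1.1}$$

are nonincreasing in $\ell$. They measure the part of $w$ that lies more than $\ell$ levels below $\mathcal T^*$.

**4.2. Compression Properties.** The following lemma says that the discrete projectors move little energy to much finer scales. It is essential that $\mathcal T$ and $\mathcal T^*$ are unrelated.

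LEMMA 4.1. *For each $\delta\in(0,1)$ there is an $n\in\mathbb N$ such that for all $\mathcal T,\mathcal T^*\in\mathbb T$, all $\ell\ge0$, and all matrix valued, respectively scalar, $w\in L_2$,*

$$|G_{\mathcal T}w|_{\ell+n}\le|w|_\ell+\delta\|w\|,\qquad|\Pi_{\mathcal T}w|_{\ell+n}\le|w|_\ell+\delta\|w\|. \tag{4.2.1}$$

*Moreover, for $v\in X$ and $q\in M$, with $C$ independent of $\delta$,*

$$|(\mathrm{id}-G_{\mathcal T})\nabla v|_n\le C\big(\delta\|(\mathrm{id}-G_{\mathcal T})\nabla v\|+\operatorname{dist}_X(v,X(\mathcal T^*))\big), \tag{4.2.2}$$

$$|(\mathrm{id}-\Pi_{\mathcal T})q|_n\le\delta\|(\mathrm{id}-\Pi_{\mathcal T})q\|+2\operatorname{dist}_M(q,M(\mathcal T^*)). \tag{4.2.3}$$

**Proof:** Each estimate persists when $n$ is increased, so they can be treated separately. In (4.2.1) it suffices to consider $\ell=0$ and $w\in\mathbb P(\mathcal T^*)$. The general case follows by projecting $w$ onto $\mathbb P(\mathcal T^*_\ell)$ and using $\mathcal T^*_\ell$ as the reference mesh.

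*Step 1: the projector $G_{\mathcal T}$.* Put $\mathcal T^{(n)}:=\mathcal T\wedge\mathcal T^*_n$. The $L_2$ projection of $w$ onto $\mathbb P(\mathcal T)$ belongs to $\mathbb P(\mathcal T^{(0)})$ and has the same image under $G_{\mathcal T}$ as $w$. So we may assume $w\in\mathbb P(\mathcal T^{(0)})$. Writing $\eta^0$ for the estimator with $f=0$, set

$$r_n:=w-G_{\mathcal T^{(n)}}w,\qquad\mu_n:=\eta^0_{\mathcal T^{(n)}}\big(r_n,\mathcal T^{(n)}\setminus\mathcal T\big).$$

By (E3),

$$\|G_{\mathcal T}w-G_{\mathcal T^{(n)}}w\|=\|G_{\mathcal T}r_n\|\le C\mu_n. \tag{4.2.4}$$

A simplex of $\mathcal T^{(n)}\setminus\mathcal T$ belongs to $\mathcal T^*_n$ and is subdivided in $\mathcal T$. Hence it is subdivided in $\mathcal T^{(n+1)}$. Every simplex of $\mathcal T^{(n+1)}\setminus\mathcal T$ lies in such a simplex. Thus (E1) and (E2) give

$$\mu_{n+1}\le\lambda\mu_n+C\|r_{n+1}-r_n\|,\qquad\mu_0\le C\|w\|.$$

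By orthogonality $\sum_n\|r_{n+1}-r_n\|^2\le\|w\|^2$, and therefore $\sum_n\mu_n^2\le C\|w\|^2$. The left side of (4.2.4) is nonincreasing in $n$, so it is at most $C(n+1)^{-1/2}\|w\|$. Since $G_{\mathcal T^{(n)}}w\in\mathbb P(\mathcal T^*_n)$, the first estimate in (4.2.1) follows.

*Step 2: proof of (4.2.2).* Veeser [27] has shown that for $v\in X$ and $\mathcal T'\in\mathbb T$,

$$\operatorname{dist}_X(v,X(\mathcal T'))^2\le C\sum_{K\in\mathcal T'}\ \inf_{\deg Q\le k}\|\nabla(v-Q)\|_K^2.$$

Apply this to $\mathcal T'=\mathcal T\wedge\mathcal T^*$, each of whose simplices belongs to $\mathcal T$ or to $\mathcal T^*$. We obtain $V\in X(\mathcal T\wedge\mathcal T^*)$ such that $w:=\nabla(v-V)$ satisfies

$$\|w\|\le C\big(\|(\mathrm{id}-G_{\mathcal T})\nabla v\|+\operatorname{dist}_X(v,X(\mathcal T^*))\big),\qquad|w|_0\le\operatorname{dist}_X(v,X(\mathcal T^*)).$$

Now $(\mathrm{id}-G_{\mathcal T})\nabla v=(\mathrm{id}-G_{\mathcal T})w$, and Step 1 gives $|(\mathrm{id}-G_{\mathcal T})w|_n\le2|w|_0+\delta\|w\|$.

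*Step 3: the projector $\Pi_{\mathcal T}$ on continuous functions.* Let $w\in\mathbb P(\mathcal T^*)$ be continuous and $r:=w-\Pi_{\mathcal T}w$. We claim that

$$|r|_n\le\delta\|r\| \tag{4.2.5}$$

for $n$ large enough, depending only on $\delta$.

Let $\mathcal L_0$ consist of the simplices of $\mathcal T$ that are subdivided in $\mathcal T^*$. If there are none, then $r=0$. Otherwise let $\mathcal L_i$ consist of the simplices of $\mathcal T$ that touch $\mathcal L_{i-1}$ and belong to no earlier layer. Let $D_i$ be the union of the closed simplices in all layers of index $\ge i$.

We use the classical decay argument for $L_2$ projections, cf. [8]. For $i\ge1$ the continuous function $r$ is a polynomial on each simplex in $D_i$. Let $z\in\mathbb P(\mathcal T)$ be the continuous function that agrees with $r$ at the Lagrange nodes in $D_{i+1}$ and vanishes at all other nodes. Then $z=r$ on $D_{i+1}$, $z=0$ outside $D_i$, and $\|z\|_K\le C\|r\|_K$ for $K\in\mathcal L_i$. From $(r,z)=0$ we get

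$$\|r\|_{D_{i+1}}^2\le C\big(\|r\|_{D_i}^2-\|r\|_{D_{i+1}}^2\big).$$

So $\|r\|_{D_i}$ decays geometrically, and $\|r\|_{D_i}\le\delta\|r\|$ for some $i=i(\delta)$.

For $K\in\mathcal T$ let $K^\wedge$ be the simplex of $\mathcal T\wedge\mathcal T^*$ containing it. The ratio $|K|/|K^\wedge|$ equals one on $\mathcal L_0$. It changes by a bounded factor between touching simplices, because $\mathcal T$ and $\mathcal T\wedge\mathcal T^*$ are conforming and shape regular. Hence every $K$ in a layer of index $<i$ arises from $K^\wedge$ by at most $Ci$ bisections. For $n\ge Ci$ such a $K$ is a union of simplices of $\mathcal T^*_n$. Thus $r\,\mathbf 1_{\Omega\setminus D_i}\in\mathbb P(\mathcal T^*_n)$, which proves (4.2.5).

*Step 4: the remaining estimates.* Applying (4.2.5) to the best approximation of $q$ from $M(\mathcal T^*)$ gives (4.2.3).

If $w\in\mathbb P(\mathcal T^*)$ is discontinuous, its jumps lie on the faces of $\mathcal T^*$. By (3.1.3) and an inverse estimate there is a continuous $w'\in\mathbb P(\mathcal T^*_{n'})$ with $\|w-w'\|\le C\lambda^{n'}\|w\|$. Step 3 with the reference mesh $\mathcal T^*_{n'}$ yields

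$$|\Pi_{\mathcal T}w|_{n'+n}\le\|w-w'\|+\delta\|w'\|.$$

Taking $n'$ large and decreasing $\delta$ proves the second estimate in (4.2.1). ∎

**4.3. Optimal Rates.** Stability has not been used so far. We now impose

*Assumption LBB: The LBB constants of the pairs $(X(\mathcal T),M(\mathcal T))$, $\mathcal T\in\mathbb T$, have a positive infimum $\beta_*$.*

For $d=2,3$ this holds if every simplex of $\mathcal T_0$ has a vertex in $\Omega$, a property inherited under bisection; see [6, Section 8.8] and [16, Section 6]. We require

$$\rho_*:=\max\{|1-\omega\beta_*^2|,|1-\omega|\}<\gamma<1. \tag{4.3.1}$$

By density of the pressure spaces, (2.1.1) holds with $\beta=\beta_*$. Hence Proposition 3.1 applies.

PROPOSITION 4.2. *Under Assumption LBB and (4.3.1) there are $m\in\mathbb N$ and $\kappa\in(0,1)$ such that every set marked in a step $j>m$ satisfies $\#\mathcal M\le CN(\kappa\varepsilon_j)$.*

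**Proof:** Suppose that $\mathcal M$ is marked on the mesh $\mathcal T\ge\mathcal T_{j-1}$, and put $\sigma:=\sigma(\mathcal T,P_{j-1})$. By the stopping rule, (3.1.2) and (3.3.1),

$$\eta_{\mathcal T}(\sigma)>\varepsilon_j,\qquad\|\sigma-\Sigma\|\le C\varepsilon_j. \tag{4.3.2}$$

Let $\mathcal T^*$ attain the minimum defining $N(\kappa\varepsilon_j)$. We first show that, for any given $\delta_0>0$, one can choose $m,\kappa,\ell$ independently of $j$ and $f$ so that

$$|\sigma|_\ell\le\delta_0\varepsilon_j. \tag{4.3.3}$$

*Step 1: the iteration forgets its past.* Abbreviate $\Pi_i:=\Pi_{\mathcal T_i}$ and $G_i:=G_{\mathcal T_i}$. On the meshes produced by the algorithm, consider the comparison sequence

$$\hat P_{j-m}:=\Pi_{j-m}p,\qquad\hat P_i:=\hat P_{i-1}-\omega\,\Pi_i\operatorname{div}U(\mathcal T_i,\hat P_{i-1}),\quad j-m<i<j.$$

Let $S_i$ be the discrete Schur complement on $\mathcal T_i$. Since the pressure spaces are nested,

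$$P_i-\hat P_i=(\mathrm{id}-\omega S_i)(P_{i-1}-\hat P_{i-1}).$$

By Assumption LBB, $\mathrm{id}-\omega S_i$ has norm at most $\rho_*$ on $M(\mathcal T_i)$. Also $\|P_{j-m}-\hat P_{j-m}\|\le C\varepsilon_{j-m}$. So $\hat\sigma:=\sigma(\mathcal T,\hat P_{j-1})$ satisfies

$$\|\sigma-\hat\sigma\|\le C\rho_*^{m-1}\gamma^{-m}\varepsilon_j\le\tfrac12\delta_0\varepsilon_j \tag{4.3.4}$$

if $m$ is large enough. We fix such an $m$.

*Step 2: the comparison sequence has little fine scale content.* Put $\hat e_i:=\hat P_i-p$. From (3.1.2) and $\operatorname{tr}\nabla u=0$ we obtain

$$\begin{aligned}
\hat e_{j-m}&=(\Pi_{j-m}-\mathrm{id})p,\\
\hat e_i&=\hat e_{i-1}-\omega\,\Pi_i\operatorname{tr}\big((G_i-\mathrm{id})\nabla u+G_i(\hat e_{i-1}I)\big),\\
\hat\sigma-\Sigma&=(G_{\mathcal T}-\mathrm{id})\nabla u+(G_{\mathcal T}-\mathrm{id})(\hat e_{j-1}I).
\end{aligned} \tag{4.3.5}$$

Let $\delta\in(0,1)$ and take $n$ from Lemma 4.1. Let $z$ be any of the source terms $(\Pi_{j-m}-\mathrm{id})p$, $(G_i-\mathrm{id})\nabla u$ and $(G_{\mathcal T}-\mathrm{id})\nabla u$. Each is a best approximation error on a refinement of $\mathcal T_{j-m}$. Hence (3.3.1), (4.2.2), (4.2.3) and the choice of $\mathcal T^*$ give

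$$\|z\|\le C_m\varepsilon_j,\qquad|z|_n\le C_m(\delta+\kappa)\varepsilon_j,$$

where $C_m$ does not depend on $\delta$ or $\kappa$.

Bounds of this form are preserved, with a larger $C_m$, under sums, traces and multiplication by $I$. By (4.2.1) they are also preserved by each projector, if the index of the seminorm is raised by $n$. In (4.3.5) at most $2m$ projectors act in succession on a source term. Since $|\Sigma|_0\le C\kappa\varepsilon_j$, it follows that

$$|\hat\sigma|_\ell\le C_m(\delta+\kappa)\varepsilon_j,\qquad\ell:=(2m+1)n.$$

Choose $\delta$ and $\kappa$ with $C_m(\delta+\kappa)\le\delta_0/2$. Together with (4.3.4) this proves (4.3.3).

*Step 3: the estimator is concentrated on few simplices.* Let $\tilde\sigma$ be the $L_2$ projection of $\sigma$ onto $\mathbb P(\mathcal T^*_\ell)$, and assume $\delta_0\le1$. Oscillation does not increase under refinement. So (E4), (4.3.2) and (4.3.3) give $\eta_{\mathcal T^*_\ell}(\tilde\sigma)\le C\varepsilon_j$.

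For $t\in\mathbb N$ put $\mathcal T':=\mathcal T\vee\mathcal T^*_{\ell+t}$. By (E2) and (E1),

$$\eta_{\mathcal T}(\sigma,\mathcal T\cap\mathcal T')\le\eta_{\mathcal T'}(\sigma)\le\eta_{\mathcal T'}(\tilde\sigma)+C\delta_0\varepsilon_j\le C_1(\lambda^t+\delta_0)\varepsilon_j.$$

The constant $C_1$ is independent of $\delta_0,m,\kappa,\ell,t$. We may therefore fix $\delta_0$ and $t$ at the outset so that $C_1(\lambda^t+\delta_0)\le(1-\theta^2)^{1/2}$. Then (4.3.2) implies

$$\eta_{\mathcal T}(\sigma,\mathcal T\setminus\mathcal T')\ge\theta\,\eta_{\mathcal T}(\sigma).$$

Every simplex of $\mathcal T\setminus\mathcal T'$ contains a simplex of $\mathcal T^*_{\ell+t}$. The minimality of $\mathcal M$ now gives

$$\#\mathcal M\le\#(\mathcal T\setminus\mathcal T')\le\#\mathcal T^*_{\ell+t}\le C^{\ell+t}N(\kappa\varepsilon_j).\qquad∎$$

We arrive at the main result on the adaptive scheme.

THEOREM 4.3. *Let the Taylor–Hood spaces satisfy Assumption LBB. Let $\omega\in(0,2)$ and $\theta\in(0,1)$ be arbitrary, and let $\gamma$ satisfy (4.3.1). There are $C,\kappa>0$ such that for every $f\in L_2(\Omega)^d$ and $j\ge1$ the output of* **UZAWA** *satisfies (3.3.1) and*

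$$\#\mathcal T_j\le C\sum_{i=1}^jN(\kappa\varepsilon_i). \tag{4.3.6}$$

*In particular, if $s>0$ and $N(\varepsilon)\le A\varepsilon^{-1/s}$ for $0<\varepsilon\le\varepsilon_0$, then*

$$\|\nabla(u-U_j)\|+\|p-P_j\|\le C_sA^s(\#\mathcal T_j)^{-s}. \tag{4.3.7}$$

*The same bound holds with $\#\mathcal T_j$ replaced by the total number of simplices in all meshes on which a linear system has been solved up to step $j$, counted with repetition.*

**Proof:** By Proposition 3.1 each step calls **REFINE** a bounded number of times. The first $m$ steps therefore mark at most $C\#\mathcal T_0\le CN(\kappa\varepsilon_1)$ simplices. A step $i>m$ marks at most $CN(\kappa\varepsilon_i)$ simplices by Proposition 4.2. Now (3.1.1) gives (4.3.6).

Under the assumption on $N$, summing a geometric series gives $\#\mathcal T_j\le C_sA\varepsilon_j^{-1/s}$. Summing once more gives the same bound for the total count. Combining these bounds with (3.3.1) finishes the proof. ∎

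Assumption LBB entered the count only through (4.3.4), where it erases the fine scale errors left by earlier steps. In [9] the coarsening step does this job.

## 5. Violating the LBB Condition.

For discontinuous pressures the projection in the update has no effect. Since $P_0=0$ and the meshes are nested,

$$P_j=-\omega\operatorname{div}W_j,\qquad W_j:=U_1+\dots+U_j\in X(\mathcal T_j). \tag{5.0.1}$$

Both lower bounds rest on this identity. They are independent of the tolerances, the estimator and the marking. In particular, they apply to the original inner solver of [4].

**5.1. An Algebraic Loss.** Let

$$\Omega=\{0<x_2<x_1<1,\ 0<x_3<1\},\qquad\Gamma=\{(0,0,x_3):0\le x_3\le1\}.$$

Let $\mathcal T_0$ consist of the three Kuhn simplices of the unit cube that make up $\overline\Omega$, with their standard labelling.

THEOREM 5.1. *Use discontinuous pressures with any $k\ge1$. If $p\in C(\overline\Omega)$ does not vanish identically on $\Gamma$, there is a $c>0$ such that, for all nested meshes $\mathcal T_j\in\mathbb T$, all $U_j\in X(\mathcal T_j)$ and all $\omega$, the pressures (5.0.1) satisfy*

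$$\|p-P_j\|\ge c\,(\#\mathcal T_j)^{-1}. \tag{5.1.1}$$

**Proof:** Three generations of bisection split a Kuhn simplex into copies of half its size, obtained by translations and signed permutations of the coordinates [23]. Hence every face of every descendant is normal to a coordinate vector, or to the sum or difference of two coordinate vectors.

The only such planes through $\Gamma$ are $x_1=0$, $x_2=0$ and $x_1=\pm x_2$. None of them meets $\Omega$. A simplex $K$ with an edge in $\Gamma$ therefore has both faces through this edge on $\partial\Omega$. Their tangent vectors span $\mathbb R^3$, so $\nabla(W_j|_K)$ vanishes on the edge. By (5.0.1), so does $P_j|_K$.

Choose a segment $\Gamma'\subset\Gamma$ on which $|p|\ge c_0>0$. Let $\mathcal K$ be the family of all descendants having an edge in $\Gamma$ that meets $\Gamma'$, and fix $x_K\in K\cap\Gamma'$ for $K\in\mathcal K$. If $Q$ is a polynomial of degree $<k$ with $Q(x_K)=0$, an inverse estimate gives

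$$c_0|K|^{1/2}\le C\|p(x_K)-Q\|_K.$$

By uniform continuity of $p$, it follows that $\|p-Q\|_K^2\ge c\,h_K^3$ for all but finitely many $K\in\mathcal K$. After decreasing $c$ this holds for the remaining ones as well, because $p|_K$ does not belong to the finite dimensional space of such $Q$.

The simplices in $\mathcal K\cap\mathcal T_j$ cover $\Gamma'$. Hölder's inequality now gives

$$|\Gamma'|\le C\sum_{K\in\mathcal K\cap\mathcal T_j}h_K\le C(\#\mathcal T_j)^{2/3}\Big(\sum_{K\in\mathcal K\cap\mathcal T_j}h_K^3\Big)^{1/3}\le C\big(\#\mathcal T_j\,\|p-P_j\|\big)^{2/3}.\qquad∎$$

For smooth $(u,p)$, uniform refinement gives $N(\varepsilon)\le C\varepsilon^{-3/k}$. So (4.3.7) fails by a power of $\#\mathcal T_j$ when $k\ge4$.

It fails for every $k\ge2$ in the case of a fluid at rest under gravity, where $f=(0,0,-1)$, $u=0$ and $p=\frac12-x_3$. Here the exact solution lies in the initial spaces and $N(\varepsilon)=3$ for all $\varepsilon$. Nevertheless the scheme needs at least $c/\varepsilon$ simplices to reach the accuracy $\varepsilon$.

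**5.2. A Logarithmic Loss.** The second obstruction occurs at lowest order and in the interior of the domain. Let $\Omega=(0,1)^2$. In this subsection a mesh is any partition of $\Omega$ into finitely many dyadic squares, each cut along its diagonal of slope one. Hanging nodes are allowed. Velocities are continuous, piecewise linear and zero on $\partial\Omega$, and pressures are piecewise constant.

For every $f\in L_2(\Omega)^2$ one has $u\in H^2(\Omega)^2$ and $p\in H^1(\Omega)$ [19]. Hence uniform meshes with $N$ squares approximate the solution with error $O(N^{-1/2})$.

THEOREM 5.2. *Let $f\in L_2(\Omega)^2$ be such that $u=(u^1,u^2)\ne0$. Consider nested meshes of this kind with $N_j$ squares, and discrete velocities $U_j$ converging to $u$ in $L_2$. Then for $\omega>0$ the pressures (5.0.1) satisfy*

$$\liminf_{j\to\infty}\frac{N_j^{1/2}\,\|p-P_j\|}{j}\ \ge\ \frac\omega2\,\|u^1-u^2\|>0. \tag{5.2.1}$$

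**Proof:** Fix $j$. For a square $Q$ of side $h_Q$ in the $j$-th mesh, let $[q]_Q$ be the difference of the mean values of $q$ on its two triangles. Define the seminorm

$$\Lambda(q):=\sum_Qh_Q\,|[q]_Q|.$$

For every constant $c$ one has $h_Q|[q]_Q|\le2\|q-c\|_Q$. The Cauchy–Schwarz and Poincaré inequalities, together with $\sum_Qh_Q^2=1$, give

$$\Lambda(q)\le2N_j^{1/2}\|q\|,\qquad\Lambda(p)\le C\|\nabla p\|. \tag{5.2.2}$$

We claim that every discrete velocity $v$ satisfies

$$\|v^1-v^2\|_{L_\infty(\Omega)}\le\Lambda(\operatorname{div}v). \tag{5.2.3}$$

In local coordinates $(x,y)\in[0,h_Q]^2$, the field $v$ is the sum of an affine field and $(c^1,c^2)\min\{x,y\}$. Thus $|[\operatorname{div}v]_Q|=|c^1-c^2|$. For a rectangle $R=[x_0,x_1]\times[y_0,y_1]$ let

$$\square_Rw:=w(x_1,y_1)-w(x_1,y_0)-w(x_0,y_1)+w(x_0,y_0).$$

This functional vanishes on affine functions. Its value on $\min\{x,y\}$ is the length of $[x_0,x_1]\cap[y_0,y_1]$. Hence

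$$|\square_R(v^1-v^2)|\le h_Q\,|[\operatorname{div}v]_Q|\qquad\text{for }R\subset Q.$$

Moreover, $\square_R$ is additive when $R$ is partitioned into rectangles. So $|\square_R(v^1-v^2)|\le\Lambda(\operatorname{div}v)$ for every $R\subset\overline\Omega$. Taking $R=[0,x]\times[0,y]$ in global coordinates and using the boundary condition proves (5.2.3).

Apply (5.2.3) to $W_j$. With (5.0.1) and (5.2.2) this gives

$$\omega\|W_j^1-W_j^2\|\le\Lambda(P_j)\le2N_j^{1/2}\|p-P_j\|+C\|\nabla p\|.$$

Since $W_j/j\to u$ in $L_2$, the first inequality in (5.2.1) follows. Finally, if $u^1=u^2$, then $\operatorname{div}u=0$ means $(\partial_1+\partial_2)u^1=0$. Together with the boundary condition this forces $u=0$. ∎

Consequently, if the errors are $O(\varepsilon_j)$ with $\varepsilon_j=\gamma^j\varepsilon_0$, then $N_j\ge c\,\varepsilon_j^{-2}|\log\varepsilon_j|^2$ for large $j$. Uniform meshes contain approximations of the same accuracy with $O(\varepsilon_j^{-2})$ squares.

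## 6. Optimal Order for Arbitrary Trial Spaces.

**6.1. A Stable Subspace.** We return to (2.1.2), with arbitrary closed subspaces $X_h$ and $M_h$. In Sections 6.1 and 6.2, norms and distances are those of $X$ and $M$.

Fix $0<\tau<\beta^2$. Let $E$ be the spectral projector of $S_h$ for the interval $[0,\tau)$, and set

$$M_h^\tau:=\operatorname{ran}(\mathrm{id}-E)\subset M_h.$$

This space is determined by the usual stiffness, constraint and mass matrices. It equals $M_h$ if $\beta_h^2\ge\tau$.

Put $(u_0,p_0):=(u,p)$. For $n\ge1$ let $(u_n,p_n)$ solve the continuous problem (2.1.2) with data $(0,-p_{n-1})$, so that $p_n=S^{-n}p$ and $u_n=-B^*p_n$. Define

$$e_n:=\operatorname{dist}(u_n,X_h)+\operatorname{dist}(p_n,M_h),\qquad\mathcal E:=\sum_{n\ge0}\tau^ne_n. \tag{6.1.1}$$

The series converges because $e_n\le2\beta^{-2n}\|p\|$ for $n\ge1$.

THEOREM 6.1. *The pair $(X_h,M_h^\tau)$ has LBB constant at least $\sqrt\tau$, and*

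$$\operatorname{dist}(p,M_h^\tau)\le2\mathcal E/\tau. \tag{6.1.2}$$

*Its Galerkin solution $(u_h,p_h)$ satisfies*

$$\|u-u_h\|+\|p-p_h\|\le7\mathcal E/\tau. \tag{6.1.3}$$

**Proof:** For $q\in M_h^\tau$ one has $\|R_hB^*q\|^2=(S_hq,q)\ge\tau\|q\|^2$, which is the first claim.

For $n\ge1$ the decomposition

$$(S-S_h)p_n=(\mathrm{id}-\Pi_h)p_{n-1}-\Pi_hB(\mathrm{id}-R_h)u_n+\Pi_hBR_hB^*(\mathrm{id}-\Pi_h)p_n$$

shows that $\|(S-S_h)p_n\|\le e_{n-1}+e_n$. Since $Ep_{n-1}=S_hEp_n+E(S-S_h)p_n$, we obtain

$$\|Ep_{n-1}\|\le\tau\|Ep_n\|+e_{n-1}+e_n. \tag{6.1.4}$$

Iterate this inequality and note that $\tau^n\|p_n\|\to0$. The result is $\|Ep\|\le(1+\tau^{-1})\mathcal E$, which implies (6.1.2).

To prove (6.1.3), let $y_h:=\Pi_h(BR_hF-g)$. Inserting (2.1.2) gives

$$y_h-S_hp=\Pi_hB(R_hu-u)+\Pi_hBR_hB^*(p-\Pi_hp),$$

so $\|y_h-S_hp\|\le e_0$. Let $\varphi$ be a bounded Borel function such that $|1-t\varphi(t)|\le1$ on $[0,1]$ and $|1-t\varphi(t)|\le\zeta$ on $[\tau,1]$. Set

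$$p_\varphi:=\varphi(S_h)y_h,\qquad u_\varphi:=R_h(F-B^*p_\varphi). \tag{6.1.5}$$

Then $p-p_\varphi=(\mathrm{id}-S_h\varphi(S_h))p-\varphi(S_h)(y_h-S_hp)$, and therefore

$$\|p-p_\varphi\|\le\|Ep\|+\zeta\|p\|+e_0\sup_{[0,1]}|\varphi|,\qquad\|u-u_\varphi\|\le e_0+\|p-p_\varphi\|. \tag{6.1.6}$$

The Galerkin solution corresponds to $\varphi(t)=1/t$ for $t\ge\tau$ and $\varphi(t)=0$ otherwise. In this case $\zeta=0$ and $|\varphi|\le1/\tau$, and (6.1.3) follows. ∎

No method that uses only the Galerkin data can have $e_0$ alone on the right of (6.1.3). Indeed, suppose that $0\ne q\in M_h$ and $R_hB^*q=0$. Then the solutions $(0,q)$ and $(0,0)$ produce the same Galerkin data, and $e_0=0$ for both.

REMARK 6.2. *The argument extends to any boundedly invertible selfadjoint operator $L$ with $\|L\|\le1$ and any closed trial space $V_h$. This includes saddle point problems whose leading form is elliptic only on the kernel of the constraint, as in [9].* Let $Q_h$ be the orthogonal projector onto $V_h$, put $L_h:=Q_hLQ_h$, and let $0<\tau<\|L^{-1}\|^{-1}$. The spectral subspace $V_h^\tau\subset V_h$ of $L_h$ for $|t|\ge\tau$ has discrete inf-sup constant at least $\tau$. From $L-L_h=(\mathrm{id}-Q_h)L+Q_hL(\mathrm{id}-Q_h)$ one obtains (6.1.4) as before, and hence

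$$\operatorname{dist}(w,V_h^\tau)\le\frac2\tau\sum_{n\ge0}\tau^n\operatorname{dist}(L^{-n}w,V_h).$$

**6.2. Realization by Uzawa Steps.** No eigenvectors have to be computed.

PROPOSITION 6.3. *Run $n$ steps of the Uzawa iteration on the fixed pair $(X_h,M_h)$, with step size $\omega>0$ and zero initial pressure. There is a linear combination $p_\varphi$ of the pressure iterates, with coefficients depending only on $n,\tau,\omega$, such that, with $u_\varphi$ as in (6.1.5),*

$$\|u-u_\varphi\|+\|p-p_\varphi\|\le9\mathcal E/\tau+2\exp(-n\tau/8)\,\|p\|. \tag{6.2.1}$$

**Proof:** The $i$-th pressure iterate is $\psi_i(S_h)y_h$, where $\psi_i(t)=(1-(1-\omega t)^i)/t$ has exact degree $i-1$. Thus $\psi_1,\dots,\psi_n$ span the polynomials of degree $<n$. We choose

$$\varphi(t):=\frac1t\sum_{n\tau/2\le i\le n}\binom ni\,t^i(1-t)^{n-i}.$$

Then $t\varphi(t)$ is the probability that a binomial variable with mean $nt$ is at least $n\tau/2$. Markov's inequality gives $0\le\varphi\le2/\tau$ on $[0,1]$. For $t\ge\tau$, Chernoff's bound gives $1-t\varphi(t)\le\exp(-n\tau/8)$. Now apply (6.1.6). ∎

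The plain iterates lack this uniform bound, since $\psi_n(0)=\omega n$. The same linear growth appears in Theorem 5.2.

**6.3. Application to the Stokes Problem.** To bound $\mathcal E$ we use a shift theorem for the continuous problem.

*Assumption R: There are normed spaces $Z_X\subset X$, $Z_M\subset M$ and a constant $C_Z$ such that the solution $(v,q)$ of (2.1.2) with data $(0,g)$, $g\in Z_M$, satisfies $\|v\|_{Z_X}+\|q\|_{Z_M}\le C_Z\|g\|_{Z_M}$.*

Let $\delta_h$ be the smallest number such that

$$\operatorname{dist}_X(v,X_h)\le\delta_h\|v\|_{Z_X},\qquad\operatorname{dist}_M(q,M_h)\le\delta_h\|q\|_{Z_M}$$

for all $v\in Z_X$ and $q\in Z_M$. It measures the approximation order of the original spaces.

COROLLARY 6.4. *Let Assumption R hold, let $0<\tau<\min\{\beta^2,1/(2C_Z)\}$, and suppose $(u,p)\in Z_X\times Z_M$. For every pair $(X_h,M_h)$, the Galerkin solution in $X_h\times M_h^\tau$ satisfies*

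$$\|u-u_h\|_X+\|p-p_h\|_M\le\frac{14}\tau\,\delta_h\big(\|u\|_{Z_X}+\|p\|_{Z_M}\big). \tag{6.3.1}$$

*For $0<\delta_h<1$, the same order is obtained from $\lceil8\tau^{-1}\log(1/\delta_h)\rceil$ Uzawa steps as in Proposition 6.3.*

**Proof:** By induction, $e_n\le\delta_hC_Z^n(\|u\|_{Z_X}+\|p\|_{Z_M})$. Hence $\mathcal E\le2\delta_h(\|u\|_{Z_X}+\|p\|_{Z_M})$. Insert this into (6.1.3) and (6.2.1). ∎

No inverse estimate, mesh regularity or relation between $X_h$ and $M_h$ is involved. We record two cases in which Assumption R holds for (2.3.1). Let $k\ge1$ and $f\in H^{k-1}(\Omega)^d$.

*Smooth domains.* If $\partial\Omega$ is smooth, the Stokes solution with force $f$ and prescribed divergence $g\in H^k\cap M$ satisfies

$$\|v\|_{H^{k+1}}+\|q\|_{H^k}\le C\big(\|f\|_{H^{k-1}}+\|g\|_{H^k}\big),$$

see [1]. So (6.3.1) holds with $Z_X=X\cap H^{k+1}$ and $Z_M=M\cap H^k$, for any conforming finite element, spline or wavelet spaces.

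*Polygons.* Let $\Omega\subset\mathbb R^2$ be a Lipschitz polygon and let $r$ be the distance to its corners. Put

$$\|w\|_{K^m_a}^2:=\sum_{|\alpha|\le m}\|r^{|\alpha|-a}\partial^\alpha w\|_{L_2(\Omega)}^2.$$

No corner exponent of the Stokes problem has real part in $[-\frac12,\frac12]$. Hence for $0<a<\frac12$,

$$\|v\|_{K^{k+1}_{1+a}}+\|q\|_{K^k_a}\le C\big(\|f\|_{K^{k-1}_{a-1}}+\|g\|_{K^k_a}\big),$$

see [11, 22]. This gives Assumption R with $Z_X=X\cap K^{k+1}_{1+a}$ and $Z_M=M\cap K^k_a$.

Take shape regular triangulations with $N=O(h^{-2})$ triangles, graded so that $h_K\le h\,(\max_Kr)^{1-a/k}$. Use velocities of degree $k$ and pressures of degree at least $k-1$. Away from the corners, the local interpolation estimates contribute the factor $h_K^k\le Ch^kr^{k-a}$. On the patches at the corners, stability of quasi-interpolation contributes $h_K^a\le Ch^k$. Thus $\delta_h\le Ch^k$.

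For a sufficiently small fixed $\tau$, Corollary 6.4 therefore gives the optimal rate $N^{-k/2}$ for every such pair. This includes continuous pairs of equal order, and linear velocities with piecewise constant pressures.

Assumption R concerns all divergence data in $Z_M$ and is stronger than smoothness of the particular solution. Some restriction of this kind is unavoidable. For discontinuous pressures one has $M_h^\tau\subset\operatorname{div}X_h$, and on the prism of Section 5.1 the proof of (5.1.1) applies to every element of that space.
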